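# Oversmoothing and Resolution Limits of Nonlinear Data-driven CT Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filtered back-projection whose filter is learned with the mean squared error produces images that are much smoother than its training data. We show that this effect persists, with the same exponents, when the loss is minimized over all measurable reconstruction maps. The training distribution may be any distribution of bounded images with a power-law spectrum and a slightly random position. We prove that the optimal nonlinear reconstruction is the learned filtered back-projection of a preprocessed sinogram, and that its power spectrum decays at the rate given by the linear theory. For images with edges, the expected Sobolev regularity rises from $1/2$ to $5/2$. We then determine how much nonlinear learning can gain as the noise level $\delta$ tends to zero. For images with edges and bounded variation, linear methods resolve frequencies up to order $\delta^{-1/2}$, and no method resolves frequencies beyond order $\delta^{-1}\sqrt{\log(1/\delta)}$. This limit and the corresponding lower bound on the error are sharp.

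**Keywords:** Inverse Problems, Regularization, Computerized Tomography, Supervised Learning, Oversmoothing

## 1 Introduction

In computerized tomography (CT), as in many other imaging problems, an image $u$ has to be recovered from data
$$f^\delta=Au+\delta\nu, \tag{1}$$
where $A$ is linear, $\nu$ is Gaussian white noise and $\delta>0$ is the noise level. Supervised learning selects, from a given class, the reconstruction map with the smallest mean squared error over a distribution of training images.

Kabri et al. [1] analyzed this procedure for two linear classes. Let $A$ be compact with singular system $(\sigma_n;u_n,v_n)$, and let $\Pi_n=\mathbb E\langle u,u_n\rangle^2$. The best map of the form $f\mapsto\sum_n g_n\langle f,v_n\rangle u_n$, and the second moments of the coefficients of its output, are given by
$$g_n=\frac{\sigma_n\Pi_n}{\sigma_n^2\Pi_n+\delta^2},\qquad \Pi_n^{\rm lin}=\frac{\sigma_n^2\Pi_n}{\sigma_n^2\Pi_n+\delta^2}\,\Pi_n. \tag{2}$$
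This method is a convergent regularization, but it *oversmooths*. Its outputs satisfy a range condition that is stronger than the classical source condition, and $\Pi_n^{\rm lin}$ decays like $\sigma_n^2\Pi_n^2$ instead of $\Pi_n$. The same smoothing occurs for the Radon transform when the filter of the filtered back-projection (FBP) is learned.

The methods used in practice are nonlinear, and [1] leaves their analysis open. One could expect (2) to be irrelevant for them. A filter must estimate each frequency from the data at that frequency, whereas a network can locate an edge from low frequencies and then draw it sharply.

In this work we study the minimizer $R_\delta$ of the mean squared error over *all* measurable maps. Apart from bounds on the size and smoothness of the training images, we only assume that their position has a smooth density. For CT and images with edges, whose power spectrum decays like $|\xi|^{-3}$, our results are as follows.

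1. **Range condition (Theorem 4).** The map $R_\delta$ is a continuous transformation of the sinogram followed by the learned FBP. It maps $L^2$ sinograms into $H^{7/2}$, and generically into no smaller Sobolev space.
2. **Expected smoothness (Theorem 5).** The high-frequency energy of $R_\delta(f^\delta)$ corresponds to the power spectrum $|\xi|^{-7}$, exactly as predicted by (2). In particular, the reconstruction is almost surely continuously differentiable.
3. **Resolution (Theorems 6 and 7).** If intensity and total variation are bounded, nonlinear learning can move the onset of smoothing from the frequency $\delta^{-1/2}$ to at most $\delta^{-1}\sqrt{\log(1/\delta)}$. It can lower the mean squared error from $\delta^{1/2}$ to at best $\delta/\sqrt{\log(1/\delta)}$. Both limits are attained.

The theorems hold in every dimension and for general power laws, and they include denoising.

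## 2 Related Work

Optimal spectral filters were learned in [2], and optimal Tikhonov regularizers in [3]. The analysis of [1] has been extended to other training paradigms in [4], and to convergence rates, adversarial training and frames in [5]. Learned tomographic filters are also studied in [6]. The explicit formulas in these works rely on the reconstruction being linear or affine.

Unconstrained training with the squared loss yields the conditional mean (cf. [7]), whose continuous dependence on the data is classical [8]. Nguyen et al. [9] give closed formulas for equivariant and local versions of this estimator on a pixel grid and compare them with trained networks. Blau and Michaeli [10] show that low distortion conflicts with reproducing the image distribution, and Iagaru et al. [11] study fundamental limits related to hallucinations. To our knowledge, the regularity of the conditional mean and the decay of its spectrum have not been determined for general non-Gaussian image distributions.

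Minimax rates for recovering edges from Radon data were obtained by Candès and Donoho [12], and resolution limits based on detecting a known feature are derived in [13]. Our bounds hold at each frequency and for each admissible training distribution. They rest on the accuracy with which a shift can be estimated in white noise. This is a classical problem, including the nonstandard rates for nonsmooth signals [14, 15]. Here we also need the high-frequency decay of the posterior density of the shift.

Several of our tools are borrowed. Moment tensor expansions for shifted signals are used in [16] to bound Kullback–Leibler divergences, and we combine such an expansion with hypercontractivity [17]. The compactness argument in Proposition 2 is in the spirit of Rényi [18]. The principle that convolution series inherit polynomial tails appears in [19]. The estimate (17) is an information bound of Bhattacharyya–Van Trees type [20].

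## 3 Supervised Learning of Nonlinear Regularizations

In this section we derive an estimate for conditional expectations and use it to characterize oversmoothing for compact operators.

### 3.1 Optimally Learned Reconstruction

Let $A:X\to Y$ be a bounded operator between real separable Hilbert spaces. Let $u$ be a bounded random element of $X$, independent of the white noise $\nu$ on $Y$. By the Cameron–Martin formula, $\mathbb E[u\mid f^\delta]=R_\delta(f^\delta)$ with
$$R_\delta(f)=\frac{\mathbb E_u[u\,L(f,u)]}{\mathbb E_u[L(f,u)]},\qquad L(f,u)=\exp\Big(\frac{\langle f,Au\rangle}{\delta^2}-\frac{\|Au\|^2}{2\delta^2}\Big). \tag{3}$$
This formula also defines $R_\delta(f)$ for every $f\in Y$. Any measurable reconstruction $G$ satisfies
$$\mathbb E\|u-G(f^\delta)\|^2=\mathbb E\|u-R_\delta(f^\delta)\|^2+\mathbb E\|G(f^\delta)-R_\delta(f^\delta)\|^2. \tag{4}$$
Hence networks whose loss approaches the infimum converge to $R_\delta$ in mean square, whatever their architecture. For a square integrable complex random variable $\phi$ and a scalar function $G$ of the data, we also have
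$$|\mathbb E[\phi\overline G]|^2\le \mathbb E\big|\mathbb E[\phi\mid f^\delta]\big|^2\;\mathbb E|G|^2. \tag{5}$$

The following lemma controls the first factor on the right. Its norms are those of the complexified Hilbert tensor powers of $Y$.

**Lemma 1.** *Let $x$ be a random element of $Y$ with $\|x\|^2\le\varepsilon$, let $\phi$ be square integrable, and let $(\phi,x)$ be independent of $\nu$. Then*
$$\frac{\|\mathbb E[\phi x]\|^2}{1+\varepsilon}\le \mathbb E\big|\mathbb E[\phi\mid x+\nu]\big|^2\le e^{2\varepsilon}\sum_{m=0}^\infty\frac{2^m}{m!}\,\big\|\mathbb E[\phi\,x^{\otimes m}]\big\|^2 .$$

*Proof.* Write $v=\mathbb E[\phi x]=v_1+iv_2$ with $v_1,v_2\in Y$, and put $G=\langle x+\nu,v_1\rangle+i\langle x+\nu,v_2\rangle$. Then $\mathbb E[\phi\overline G]=\|v\|^2$ and $\mathbb E|G|^2\le(1+\varepsilon)\|v\|^2$. The lower bound follows as in (5).

For the upper bound, let
$$U_t(f)=\mathbb E_{\phi,x}\big[\phi\, e^{t\langle f,x\rangle-t^2\|x\|^2/2}\big],\qquad Z(f)=\mathbb E_x\big[e^{\langle f,x\rangle-\|x\|^2/2}\big].$$
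We integrate in $f$ with respect to the law of $\nu$. The law of $x+\nu$ has density $Z$, and the conditional expectation is $U_1/Z$. By Hölder's inequality, the quantity to be estimated is
$$\int |U_1|^2Z^{-1}\le\|U_1\|_{L^3}^2\,\|Z^{-1}\|_{L^3}.$$
Jensen's inequality gives $\int Z^{-3}\le\mathbb E\, e^{6\|x\|^2}\le e^{6\varepsilon}$. The Ornstein–Uhlenbeck operator with correlation $2^{-1/2}$ maps $U_{\sqrt2}$ to $U_1$, and by Nelson's theorem [17] it is a contraction from $L^2$ to $L^3$. With an independent copy $(\phi',x')$ of $(\phi,x)$, we obtain
$$\|U_1\|_{L^3}^2\le\|U_{\sqrt2}\|_{L^2}^2=\mathbb E\big[\phi\,\overline{\phi'}\,e^{2\langle x,x'\rangle}\big].$$
Expanding the exponential completes the proof. ∎

### 3.2 Oversmoothing for Compact Operators

Let $A$ be compact of infinite rank, and let $\Pi_n>0$ for all $n$. We write $\tilde\Pi_n=\mathbb E\langle R_\delta(f^\delta),u_n\rangle^2$ and $\phi_n=\langle u,u_n\rangle/\sqrt{\Pi_n}$. Although $R_\delta$ can exploit every dependence between the coefficients, their second moments decide whether it oversmooths.

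**Proposition 2.** *For every $\delta>0$, we have $\tilde\Pi_n/\Pi_n\to0$ if and only if $\mathbb E[\phi_n\phi_k]\to0$ as $n\to\infty$ for every fixed $k$.*

*Proof.* Apply Lemma 1 with $x=Au/\delta$ and $\phi=\phi_n$. The lower bound is at least $\delta^{-2}\sigma_k^2\Pi_k\,(\mathbb E[\phi_n\phi_k])^2/(1+\varepsilon)$, which proves necessity.

Conversely, the condition implies that the unit vectors $\phi_n$ converge weakly to zero in $L^2(\mathbb P)$. The operator $\phi\mapsto\mathbb E[\phi x^{\otimes m}]$ has Hilbert–Schmidt norm at most $\varepsilon^{m/2}$, so it is compact. Each term of the series in Lemma 1 therefore tends to zero, and dominated convergence applies. ∎

Some condition on the training distribution is thus necessary. For example, if $u=\pm w$ with equal probabilities for a fixed image $w$, then $R_\delta(f)=\tanh(\delta^{-2}\langle f,Aw\rangle)\,w$ is as rough as the training data.

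## 4 Learned Radon Inversion

We now turn to the Radon transform, for which we determine the exact amount of smoothing.

### 4.1 Training Data and the Learned Filter

We write $\hat v(\xi)=\int v(y)e^{-i\xi\cdot y}\,dy$ and $\langle\xi\rangle=1+|\xi|$. By the central slice theorem, the Radon transform has the form
$$Av=\sigma\hat v,\qquad \sigma(\xi)=|\xi|^{-b/2},\qquad Y=\{f\in L^2(\mathbb R^d;\mathbb C): f(-\xi)=\overline{f(\xi)}\} \tag{6}$$
with $d=2$ and $b=1$. This holds up to a unitary map of the data space and a constant that we absorb into $\delta$. The complexification of $Y$ is $L^2(\mathbb R^d;\mathbb C)$. We allow all $d\ge1$ and $0\le b<d$ in (6). The case $b=0$ is denoising.

**Assumption 1.** We have $u=w(\cdot-z)$ with independent $w$ and $z$. The random image $w$ is real, vanishes outside the unit ball and satisfies $\|w\|_{L^2}\le M$. The shift $z$ has a density $q=\psi_0^2$ with a real function $\psi_0\in C_c^\infty(\mathbb R^d)$.

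The law of $w$ is otherwise arbitrary, and the support of $q$ may be arbitrarily small. The assumption models imprecise positioning in the scanner. It also holds for a finite training set that is augmented by random shifts. All images are supported in a fixed ball, and we take $X$ to be the $L^2$ space of this ball. The operator $A$ is bounded on $X$ because $b<d$.

The power spectra of the images and of their reconstructions are
$$\Pi(\xi)=\mathbb E|\hat u(\xi)|^2=\mathbb E|\hat w(\xi)|^2,\qquad \tilde\Pi(\xi)=\mathbb E\big|\widehat{R_\delta(f^\delta)}(\xi)\big|^2=\mathbb E\big|\mathbb E[\hat u(\xi)\mid f^\delta]\big|^2.$$

**Assumption 2.** We have $\Pi(\xi)\asymp\langle\xi\rangle^{-a}$ for some $a>d$.

Here $\asymp$ means that the ratio of the two sides lies between positive constants. These constants, and those called $c$ and $C$, may depend on $d,a,b,q$ and the constants in the assumptions. They depend on $\delta$ only where indicated. Throughout, we put
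$$\gamma=a+b-d>0.$$

In this setting, (2) becomes
$$\widehat{R_\delta^{\rm lin}f}=gf,\qquad g=\frac{\sigma\Pi}{\sigma^2\Pi+\delta^2},\qquad \Pi^{\rm lin}=\frac{\sigma^2\Pi^2}{\sigma^2\Pi+\delta^2}. \tag{7}$$
For the Radon transform, $R_\delta^{\rm lin}$ is the FBP whose ramp filter is multiplied by the window $\sigma g$.

We first check that (7) is the right benchmark for all linear methods. Let $\Pi^*(\xi)$ be the supremum of $|\mathbb E[\hat u(\xi)\overline G]|^2/\mathbb E|G|^2$ over the linear statistics $G=\int f^\delta\,\overline h$ with $0\neq h\in L^2(\mathbb R^d;\mathbb C)$. By (5), $\tilde\Pi\ge\Pi^*$.

**Lemma 3.** *Under Assumptions 1 and 2, $\Pi^*(\xi)\asymp\Pi^{\rm lin}(\xi)$ for $|\xi|\ge2$. Moreover, for all sufficiently large $|\xi|$ there is a unit vector $h\in Y$, supported within distance one of $\{\xi,-\xi\}$, such that $\operatorname{Var}\langle Au,h\rangle\ge c|\xi|^{-a-b}$.*

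*Proof.* Since $u$ is supported in a fixed ball, $\hat u=\chi*\hat u$ for a fixed Schwartz function $\chi$. Minkowski's inequality gives
$$\|\nabla\hat u(\xi)\|_{L^2(\mathbb P)}\le(|\nabla\chi|*\sqrt\Pi)(\xi)\le C\sqrt{\Pi(\xi)}.$$
Hence there is a fixed $r_0\in(0,1]$ such that $\|\hat u(\zeta)-\hat u(\xi)\|_{L^2(\mathbb P)}\le\frac12\sqrt{\Pi(\xi)}$ for all $\zeta$ in the ball $B=B(\xi,r_0)$. For $S=\int_B\sigma\hat u$ this implies
$$|\mathbb E[\hat u(\xi)\overline S]|\ge c\,\sigma(\xi)\Pi(\xi),\qquad \mathbb E|S|^2\asymp\sigma(\xi)^2\Pi(\xi).$$
The statistic $G=\int_Bf^\delta$ has second moment $\mathbb E|S|^2+\delta^2|B|$. It follows that $\Pi^*\ge c\,\Pi^{\rm lin}$.

For a general linear statistic, $\mathbb E|G|^2\ge\delta^2\|h\|^2$. Independence of $w$ and $z$ gives $|\mathbb E[\hat u(\xi)\overline{\hat u(\zeta)}]|^2\le|\hat q(\xi-\zeta)|^2\Pi(\xi)\Pi(\zeta)$. Therefore
$$\Pi^*(\xi)\le\delta^{-2}\Pi(\xi)\,\big(|\hat q|^2*(\sigma^2\Pi)\big)(\xi)\le C\delta^{-2}\sigma(\xi)^2\Pi(\xi)^2.$$
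Together with $\Pi^*\le\Pi$, this proves $\Pi^*\le C\,\Pi^{\rm lin}$.

Finally, $|\mathbb ES|^2\le C\sup_B|\hat q|^2\;\mathbb E|S|^2$, and the supremum tends to zero as $|\xi|\to\infty$. So for large $|\xi|$, the real or the imaginary part of $S$ has variance at least $c|\xi|^{-a-b}$. These parts are the inner products of $Au$ with $(1_B+1_{-B})/2$ and $i(1_B-1_{-B})/2$. Normalizing the appropriate vector gives $h$. ∎

Linear methods thus resolve frequencies up to order $\Omega_{\rm lin}=\delta^{-2/(a+b)}$. For $\delta\le1$, their smallest mean squared error is of order $\Omega_{\rm lin}^{d-a}$. The lower bound follows by integrating $\Pi-\Pi^*$ over $|\xi|\ge C\Omega_{\rm lin}$. For the upper bound, invert $A$ on $|\xi|\le\Omega_{\rm lin}$ and restrict the result to the ball defining $X$. The squared bias is at most $C\Omega_{\rm lin}^{d-a}$, and the variance is at most $C\delta^2\Omega_{\rm lin}^{d+b}=C\Omega_{\rm lin}^{d-a}$.

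### 4.2 Range Conditions

The range condition of the learned filter carries over to the nonlinear minimizer. It holds for every sinogram in $Y$, including those far from the training distribution.

**Theorem 4.** *Let Assumptions 1 and 2 hold and let $\delta>0$. Then $R_\delta:Y\to H^{a+b/2}(\mathbb R^d)$ is continuous, and there is a continuous map $\Phi_\delta:Y\to Y$ such that*
$$R_\delta=R_\delta^{\rm lin}\circ\Phi_\delta .$$
*For all $f$ outside a meagre subset of $Y$, the reconstruction $R_\delta(f)$ belongs to no space $H^t$ with $t>a+b/2$.*

*Proof.* Put $c_w=\exp(-\|Aw\|^2/(2\delta^2))\le1$. Since $\|Au\|=\|Aw\|$, the numerator in (3) equals $\sum_m Q_m(f,\dots,f)/m!$, where
$$Q_m(f_1,\dots,f_m)=\mathbb E\Big[c_w\,u\prod_{j=1}^m\delta^{-2}\langle f_j,Au\rangle\Big].$$
With $h_j=\delta^{-2}\sigma f_j\overline{\hat w}$, we have $\delta^{-2}\langle f_j,Au\rangle=\int h_j(\zeta)e^{i\zeta\cdot z}d\zeta$. Averaging over $z$ gives
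$$\widehat{Q_m}=\mathbb E_w\big[c_w\,\hat w\cdot(\hat q*h_1*\dots*h_m)\big].$$
Let $\tau=(a+b)/2$. The Cauchy–Schwarz inequality in $w$ and Assumption 2 yield
$$\|Q_m\|_{H^{a+b/2}}^2\le C\,\mathbb E_w\big\|\langle\cdot\rangle^\tau(\hat q*h_1*\dots*h_m)\big\|_2^2.$$
The factors satisfy
$$\|h_j\|_1\le C\delta^{-2}\|f_j\|\quad\text{a.s.},\qquad \mathbb E_w\big\||\cdot|^\tau h_j\big\|_2^2=\delta^{-4}\int|\zeta|^a\,\Pi\,|f_j|^2\le C\delta^{-4}\|f_j\|^2.$$
We distribute the weight by means of
$$\langle\zeta_0+\dots+\zeta_m\rangle^\tau\le(m+1)^\tau\big(\langle\zeta_0\rangle^\tau+|\zeta_1|^\tau+\dots+|\zeta_m|^\tau\big).$$
In each resulting term we apply Young's inequality, with the weighted factor in $L^2$ and the others in $L^1$. This gives
$$\|Q_m(f_1,\dots,f_m)\|_{H^{a+b/2}}\le C(m+1)^{\tau+1}(C\delta^{-2})^m\prod_j\|f_j\|.$$
The series therefore converges in $H^{a+b/2}$, uniformly on bounded subsets of $Y$. The denominator in (3) is continuous and positive, so $R_\delta$ is continuous into $H^{a+b/2}$.

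Define
$$\Phi_\delta(f)=\frac{\widehat{R_\delta(f)}}{g}=AR_\delta(f)+\frac{\delta^2}{\sigma\Pi}\,\widehat{R_\delta(f)}.$$
The function $1/(\sigma\Pi)$ is even and bounded by $C\langle\xi\rangle^{a+b/2}$. Hence $\Phi_\delta$ is a continuous map into $Y$, and it gives the factorization.

For the last claim, fix $t>a+b/2$ and $n\in\mathbb N$. The set $\{f:\|R_\delta(f)\|_{H^t}\le n\}$ is closed, by lower semicontinuity of the norm. Suppose that it contains a closed ball with center $f_0$ and radius $r>0$. For $f$ in this ball, the posterior density $L(f,u)/\mathbb E_uL(f,u)$ is bounded below by some $c_\delta>0$, which may depend on the ball. With $h$ from Lemma 3 and $0\le\lambda\le r$, differentiating (3) gives
$$\frac{d}{d\lambda}\langle AR_\delta(f_0+\lambda h),h\rangle=\delta^{-2}\operatorname{Var}_{\rm post}\langle Au,h\rangle\ge c\,c_\delta\,\delta^{-2}|\xi|^{-a-b}.$$
On the other hand, the support of $h$ implies $|\langle AR_\delta(f_0+\lambda h),h\rangle|\le Cn|\xi|^{-t-b/2}$. Integrating in $\lambda$ and letting $|\xi|\to\infty$ gives a contradiction. Each of these sets is thus nowhere dense, and we take their union over $n$ and rational $t$. ∎

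The error of $R_\delta$ is at most that of the best linear method. Together with continuity, this makes $R_\delta$ a regularization that converges over the training distribution. The factorization shows that an architecture consisting of a sinogram preprocessing step and the fixed filter (7) can represent the unconstrained optimum on $Y$.

### 4.3 Expected Smoothness

White noise does not belong to $Y$, so the smoothness of $R_\delta(f^\delta)$ requires a separate argument. For a fixed image $w$, put
$$x_y(\zeta)=\delta^{-1}\sigma(\zeta)\hat w(\zeta)e^{-i\zeta\cdot y},\qquad s_w=\delta^{-2}\sigma^2|\hat w|^2,$$
so that $f^\delta/\delta=x_z+\nu$. The function $s_w$ is even. Thus, for every probability density $p$,
$$\Big\|\int e^{-i\xi\cdot y}x_y^{\otimes m}\,p(y)\,dy\Big\|^2=\int|\hat p(\xi+\zeta_1+\dots+\zeta_m)|^2\prod_{j=1}^m s_w(\zeta_j)\,d\zeta=(|\hat p|^2*s_w^{*m})(\xi). \tag{8}$$

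In words, a term of order $m$ reaches the frequency $\xi$ by adding $m$ frequencies of the data to one frequency of $p$. One of these must have modulus at least $|\xi|/(m+1)$. Consequently, for nonnegative functions $k,s$ and $|\xi|\ge r$,
$$(k*s^{*m})(\xi)\le(k^\sharp*s^{*m})(\xi)+m\,(k*s^{*(m-1)}*s^\sharp)(\xi), \tag{9}$$
where $\sharp$ denotes restriction to $\{|\zeta|\ge r/(m+1)\}$. The last term is absent for $m=0$. This is why nonlinear terms cannot decay more slowly than the linear one.

**Theorem 5.** *Let Assumptions 1 and 2 hold and let $\delta>0$. Then, for all $r\ge2$,*
$$c\int_{|\xi|\ge r}\Pi^{\rm lin}\le\int_{|\xi|\ge r}\tilde\Pi\le C_\delta\int_{|\xi|\ge r}\Pi^{\rm lin}. \tag{10}$$
*In particular,*
$$\mathbb E\|R_\delta(f^\delta)\|_{H^t}^2<\infty\iff t<\frac{2a+b-d}2,\qquad\text{whereas}\qquad \mathbb E\|u\|_{H^t}^2<\infty\iff t<\frac{a-d}2.$$
*If moreover $\mathbb E|\hat w(\xi)|^{2\alpha}\le C\,\Pi(\xi)^\alpha$ for all $\xi$ and some $\alpha>(a+b)/\gamma$, then*
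$$c\,\Pi^{\rm lin}(\xi)\le\tilde\Pi(\xi)\le C_\delta\,\Pi^{\rm lin}(\xi)\qquad\text{for all }|\xi|\ge2. \tag{11}$$

*Proof.* The lower bounds follow from Lemma 3. For the upper bounds, choose $\varepsilon=C\max\{1,\delta^{-2}\}$ such that $\|s_w\|_1\le\varepsilon$ almost surely. Put $k=|\hat q|^2$ and $F_m=k*s_w^{*m}$. The Cauchy–Schwarz inequality in $w$ and (8) give
$$\big\|\mathbb E[\hat u(\xi)x_z^{\otimes m}]\big\|^2=\Big\|\mathbb E_w\big[\hat w(\xi)\,\mathbb E_z[e^{-i\xi\cdot z}x_z^{\otimes m}]\big]\Big\|^2\le\Pi(\xi)\,\mathbb EF_m(\xi).$$
Hence, by Lemma 1,
$$\frac{\tilde\Pi(\xi)}{\Pi(\xi)}\le e^{2\varepsilon}\sum_{m=0}^\infty\frac{2^m}{m!}\,\mathbb EF_m(\xi). \tag{12}$$

The function $k$ decays rapidly, and $\int_{|\zeta|\ge r}\mathbb Es_w\le C\varepsilon(1+r)^{-\gamma}$ for all $r\ge0$. We integrate (9), bound the $L^1$ norm of each unrestricted factor $s_w$ by $\varepsilon$, and then take expectations. The result is
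$$\int_{|\xi|\ge r}\mathbb EF_m\le C(m+1)^{\gamma+1}\varepsilon^m(1+r)^{-\gamma}. \tag{13}$$
By (12), it follows that $\int_{|\xi|\ge r}\tilde\Pi\le C_\delta r^{-a-\gamma}$. For fixed $\delta$, the function $\Pi^{\rm lin}$ is comparable to $|\xi|^{-2a-b}$ on $|\xi|\ge2$, so its tail integral is comparable to $r^{-a-\gamma}$. This proves (10). The statements on Sobolev norms follow by integrating the tails against $r^{2t-1}dr$.

For (11), let $\alpha'$ be the exponent conjugate to $\alpha$. Since $k\le1$, we have $F_m\le\varepsilon^m$ and hence
$$\|F_m(\zeta)\|_{L^{\alpha'}(\mathbb P)}\le\varepsilon^{m/\alpha}\,(\mathbb EF_m(\zeta))^{1/\alpha'}.$$
Hölder's inequality on the shells $2^j\le\langle\zeta\rangle<2^{j+1}$, together with (13), gives
$$\int\|F_m(\zeta)\|_{L^{\alpha'}(\mathbb P)}\,d\zeta\le C(m+1)^{\gamma+1}\varepsilon^m\sum_{j\ge0}2^{j(d/\alpha-\gamma/\alpha')}.$$
The sum is finite because $\gamma(\alpha-1)>d$. The moment condition gives $\|s_w(\zeta)\|_{L^\alpha(\mathbb P)}\le C\varepsilon|\zeta|^{-a-b}$. We now use (9) with $r=|\xi|$ and apply Hölder's inequality in $w$ to the last term:
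$$\mathbb EF_m(\xi)\le\varepsilon^m\|k^\sharp\|_\infty+m\sup_\zeta\|s_w^\sharp(\zeta)\|_{L^\alpha(\mathbb P)}\int\|F_{m-1}(\zeta)\|_{L^{\alpha'}(\mathbb P)}d\zeta\le C(m+1)^{C}\varepsilon^m|\xi|^{-a-b}.$$
Inserting this into (12) proves (11). ∎

**Remark 1.** Suppose that the loss of a network exceeds the minimum by $e^2$. By (4) and (10), the root mean square norm of its output above the frequency $r$ is at most $e+C_\delta r^{(d-2a-b)/2}$. Any further high-frequency content is paid for in the loss.

## 5 Resolution in the Zero Noise Limit

The proof of Theorem 5 gives a constant $C_\delta$ that is exponential in $\delta^{-2}$, so it says little about where smoothing begins. In this section we find the largest possible onset frequency. For this we need the smoothness bound to hold for each image, again with an exponent $a>d$.

**Assumption 3.** Almost surely, $\int_{|\xi|\ge r}|\hat w|^2\le Mr^{d-a}$ for all $r\ge1$.

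For some statements we use the following stronger form.

**Assumption 4.** Almost surely, $|\hat w(\xi)|^2\le M\langle\xi\rangle^{-a}$ for all $\xi$.

For $0<\delta\le1/2$, define
$$\Omega=\begin{cases}\delta^{-2/\gamma},&\gamma<2,\\ \delta^{-1}\sqrt{\log(1/\delta)},&\gamma=2,\\ \delta^{-1},&\gamma>2.\end{cases}$$
In all cases $\Omega\ge1$ and $\delta^{-2}\le C\Omega^\gamma$. Assumptions 1 and 3 imply
$$T(r):=\int_{|\zeta|\ge r}s_w\le C\delta^{-2}(1+r)^{-\gamma},\qquad \int_{|\zeta|\le\Omega}|\zeta|^2s_w\le\int_0^\Omega2r\,T(r)\,dr\le C\Omega^2. \tag{14}$$

We split the data at a frequency $\Lambda=\theta\Omega$ with a fixed $\theta\in(0,1]$. The symbols $-$ and $+$ denote restriction to $|\zeta|\le\Lambda$ and $|\zeta|>\Lambda$. Regarding $w$ as fixed and known, we put $s=s_w$ and
$$\eta_w(\xi)=\mathbb E\big|\mathbb E[e^{-i\xi\cdot z}\mid f^\delta]\big|^2,\qquad \eta_-(\xi)=\mathbb E\big|\mathbb E[e^{-i\xi\cdot z}\mid f_-^\delta]\big|^2\le\eta_w(\xi).$$
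Given $f^\delta_-$, the shift has the density
$$p=\frac{qe^{\ell}}{Z},\qquad \ell(y)=\delta^{-1}\langle f_-^\delta,x_y^-\rangle-\tfrac12\|x_0^-\|^2,\qquad Z=\int qe^\ell,$$
and $\eta_-=\mathbb E|\hat p|^2$. Since $y\mapsto x_y^-$ is smooth as a map into $Y$, the field $\ell$ has a smooth version.

The high-frequency noise is independent of $(z,f^\delta_-)$. We may therefore apply Lemma 1 and (8) to $x_z^+$ conditionally on $f_-^\delta$, and then take expectations. With $\varepsilon=T(\Lambda)\le C\theta^{-\gamma}$, this gives
$$\frac{\eta_-*s_+}{1+\varepsilon}\le\eta_w\le e^{2\varepsilon}\sum_{m=0}^\infty\frac{2^m}{m!}\,\eta_-*s_+^{*m}. \tag{15}$$
The splitting has made $\varepsilon$ bounded independently of $\delta$.

### 5.1 A Limit for All Methods

**Theorem 6.** *Let Assumptions 1 and 3 hold, and let $\delta\le1/2$, $N\in\mathbb N$ and $\xi\neq0$. Then*
$$\tilde\Pi(\xi)\le C_N\Big[\Big(\frac\Omega{|\xi|}\Big)^N+\frac1{\delta^2|\xi|^{\gamma}}\Big]\Pi(\xi).$$
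*Under Assumption 4, we also have*
$$\tilde\Pi(\xi)\le C_N\Big[\Big(\frac\Omega{|\xi|}\Big)^N+\frac{\Omega^d}{\delta^2|\xi|^{a+b}}\Big]\Pi(\xi). \tag{16}$$
*If, in addition to Assumptions 1 and 3, $\int_{|\xi|\ge r}\Pi\ge cr^{d-a}$ for $r\ge1$, then every measurable reconstruction $G$ satisfies*
$$\mathbb E\|u-G(f^\delta)\|^2\ge c\,\Omega^{d-a}.$$

*Proof.* Conditioning on $w$ as well as on the data can only increase the second moment of a conditional expectation. Thus $\tilde\Pi(\xi)\le\mathbb E_w[|\hat w(\xi)|^2\eta_w(\xi)]$, and it suffices to bound $\eta_w$ uniformly in $w$. We fix $w$, take $\theta=1$, and first show that
$$\eta_-(\xi)\le C_N(\Omega/|\xi|)^{2N}. \tag{17}$$

Let $\partial$ be the derivative in the direction $\omega=\xi/|\xi|$. Write $p=\psi^2$ with $\psi=\psi_0e^{\ell/2}/\sqrt Z$. Since $\|\psi\|_2=1$, Plancherel's identity and Hölder's inequality give $\|\partial^j\psi\|_2\le\|\partial^N\psi\|_2^{j/N}$ for $0\le j\le N$. By the Leibniz rule,
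$$|\xi|^N|\hat p(\xi)|\le\|\partial^Np\|_1\le2^N\|\partial^N\psi\|_2.$$
The law of $f_-^\delta$ given $z=y$ has density $e^{\ell(y)}/Z$ with respect to its marginal law. Hence
$$\mathbb E\|\partial^N\psi\|_2^2=\int\mathbb E\Big[\big|e^{-\ell/2}\partial^N(\psi_0e^{\ell/2})\big|^2(y)\;\Big|\;z=y\Big]dy.$$
The expression inside the modulus is a fixed linear combination of products $\partial^{j_0}\psi_0\,\partial^{j_1}\ell\cdots\partial^{j_n}\ell$, where $j_1,\dots,j_n\ge1$ and $j_0+\dots+j_n=N$.

Given $z=y$, the variable $\partial^j\ell(y)$ is Gaussian with mean $\int(i\zeta\cdot\omega)^js_-$ and variance $\int(\zeta\cdot\omega)^{2j}s_-$. For $j=1$ the mean vanishes because $s$ is even. By (14), the mean has modulus at most $C\Omega^j$ for $j\ge2$, and the variance is at most $C\Omega^{2j}$ for $j\ge1$. Every moment of $\Omega^{-j}\partial^j\ell(y)$ is thus bounded uniformly in $y$, $w$ and $\delta$. Hölder's inequality now gives $\mathbb E\|\partial^N\psi\|_2^2\le C_N\Omega^{2N}$, which proves (17).

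Since $\eta_-\le1$, it follows that $\eta_-(\xi)\le C_N(\Omega/|\xi|)^N$ and $\|\eta_-\|_1\le C\Omega^d$. Applying (9) with $r=|\xi|$, we obtain
$$(\eta_-*s_+^{*m})(\xi)\le C_N\,\varepsilon^m\Big(\frac{(m+1)\Omega}{|\xi|}\Big)^N+m\,\varepsilon^{m-1}\min\big\{\|s^\sharp\|_1,\;C\Omega^d\|s^\sharp\|_\infty\big\}.$$
By (14), $\|s^\sharp\|_1\le C\delta^{-2}((m+1)/|\xi|)^\gamma$. Under Assumption 4, $\|s^\sharp\|_\infty\le C\delta^{-2}((m+1)/|\xi|)^{a+b}$. Since $\varepsilon\le C$, summation in (15) proves both bounds on $\tilde\Pi$.

The first bound implies $\tilde\Pi\le\Pi/2$ for $|\xi|\ge C\Omega$. The minimal error equals $(2\pi)^{-d}\int(\Pi-\tilde\Pi)$ and the integrand is nonnegative, so the last claim follows. ∎

With $N\ge a+b$, the estimate (16) gives $\tilde\Pi\le C\min\{1,(\Omega/|\xi|)^{a+b}\}\,\Pi$. This is the linear law (7) with $\Omega_{\rm lin}$ replaced by $\Omega$. In particular, under Assumption 4 the constant $C_\delta$ in Theorem 5 grows only polynomially in $1/\delta$.

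**Remark 2.** By (5), the correlation between $\hat u(\xi)$ and the output of any method is at most $(\tilde\Pi/\Pi)^{1/2}$. This includes methods trained with other losses and methods with internal randomness, such as posterior samplers. A method whose outputs have the correct power spectrum $\Pi$ has error at least $2\Pi\,(1-(\tilde\Pi/\Pi)^{1/2})$ at the frequency $\xi$. For $|\xi|\gg\Omega$, this is almost twice the error of returning zero.

### 5.2 Sharpness

The limit is attained when the training data consist of shifted copies of one image.

**Theorem 7.** *Let Assumptions 1 and 4 hold with a deterministic image $w$ such that*
$$\int_{B(\xi,1)}|\hat w|^2\ge c\,\langle\xi\rangle^{-a}\qquad\text{for all }\xi. \tag{18}$$
*Then, for all sufficiently small $\delta$ and all $\xi\ne0$,*
$$\tilde\Pi(\xi)\ge c\min\Big\{1,\frac{\Omega^d}{\delta^2|\xi|^{a+b}}\Big\}\Pi(\xi).$$
*If $a<d+2$, then $\mathbb E\|u-R_\delta(f^\delta)\|^2\asymp\Omega^{d-a}$.*

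*Proof.* We first show that, for each fixed $\theta$ and small $\delta$,
$$1-\eta_-(\xi)\le C_\theta\,|\xi|^2/\Omega^2. \tag{19}$$
In this part of the proof, constants may depend on $\theta$. Put
$$V(y)=\|x_y^--x_0^-\|^2=4\int_{|\zeta|\le\Lambda}\sin^2(\zeta\cdot y/2)\,s(\zeta)\,d\zeta .$$
By (14), $V(y)\le C\Lambda^2|y|^2$. With $\beta=\min\{\gamma,1\}$ and $D=\operatorname{diam}(\operatorname{supp}q)+\sqrt d$, we claim that
$$V(y)\ge c\,(\Lambda|y|)^\beta\qquad\text{for }\Lambda^{-1}\le|y|\le D. \tag{20}$$

First let $\Lambda^{-1}\le|y|\le y_0$, where $y_0<1/e$ is a small constant. We pack the truncated cone $\{|\zeta|\le1/|y|,\ \zeta\cdot y\ge|\zeta||y|/2\}$ with disjoint unit balls and apply (18) to each. This gives
$$V(y)\ge c\,\delta^{-2}|y|^2\int_1^{1/|y|}r^{1-\gamma}\,dr .$$
For $\gamma\ne2$, the right side is at least $c(\Lambda|y|)^{\min\{\gamma,2\}}$. For $\gamma=2$, it is at least
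$$c\,(\Lambda|y|)^2\,\frac{\log(1/|y|)}{\log\Lambda}\ge c\,\Lambda|y|,$$
because $t\log(1/t)$ is increasing on $(0,1/e)$.

For $y_0\le|y|\le D$, the integral $\int_{|\zeta|\le1}\sin^2(\zeta\cdot y/2)\sigma^2|\hat w|^2$ is a positive continuous function of $y$. Hence $V(y)\ge c\delta^{-2}\ge c\Lambda^\beta$ on this range, and (20) is proved.

Let $\hat z$ maximize $\ell$ over the points of $\Lambda^{-1}\mathbb Z^d$ within distance $\sqrt d$ of $\operatorname{supp}q$. We condition on $z$ and let $y^*$ be a nearest grid point, so that $V(y^*-z)\le C$. Up to a term independent of $y$,
$$\ell(y)=-\tfrac12V(y-z)+\langle\nu,x_y^-\rangle .$$
If $y$ is a grid point and $\Lambda|y-z|$ exceeds a suitable constant, then (20) gives $v:=V(y-z)\ge4V(y^*-z)$. The Gaussian variable $\ell(y)-\ell(y^*)$ then has mean at most $-3v/8$ and variance at most $9v/4$. Therefore
$$\mathbb P(\hat z=y\mid z)\le e^{-v/32}\le\exp\big(-c(\Lambda|y-z|)^\beta\big).$$
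Summing over the grid gives $\mathbb E|\hat z-z|^2\le C\Lambda^{-2}$. Now $1-\eta_-(\xi)$ is the minimal mean squared error for estimating $e^{-i\xi\cdot z}$ from $f_-^\delta$. Comparison with the estimator $e^{-i\xi\cdot\hat z}$ proves (19).

Since $w$ is deterministic, $\tilde\Pi=\eta_w\Pi$. By (19) with $\theta=1$, there is $c_1\in(0,1]$ such that $\eta_w\ge1/2$ on $|\xi|\le c_1\Omega$. For the remaining frequencies we take $\theta=c_1/2$. Then $\eta_-\ge1/2$ on $B(0,c_2\Omega)$ for some $c_2\in(0,\theta]$. If $|\xi|>c_1\Omega$, the ball $B(\xi,c_2\Omega)$ lies in $\{\Lambda<|\zeta|\le2|\xi|\}$, and for small $\delta$ it contains at least $c\Omega^d$ disjoint unit balls. The lower bound in (15) and (18) give
$$\eta_w(\xi)\ge c\int_{B(\xi,c_2\Omega)}s\ge c\,\Omega^d\delta^{-2}|\xi|^{-a-b}.$$

Finally, for $a<d+2$, (19) yields
$$\mathbb E\|u-R_\delta(f^\delta)\|^2\le C\int\langle\xi\rangle^{-a}\min\{1,|\xi|^2/\Omega^2\}\,d\xi\le C\Omega^{d-a}.$$
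The matching lower bound follows from Theorem 6, whose condition on the tail of $\Pi$ is implied by (18). ∎

## 6 CT Reconstruction of Images with Edges

We now specialize to $d=2$, $b=1$ and $a=3$, so that $\gamma=2$. All images below are supported in the unit disc and shifted as in Assumption 1.

*Bounded variation.* Suppose that $\|w\|_\infty$ and the total variation $\mathrm{TV}(w)$ are uniformly bounded. Then
$$\|w(\cdot+y)-w\|_2^2\le2\|w\|_\infty\mathrm{TV}(w)\,|y|.$$
Averaging over $|y|\le1/r$ and using Plancherel's identity gives Assumption 3. The resolution limit of Theorem 6 therefore holds for every distribution of such images.

*Random ellipses.* As a model of the synthetic data in [1], let $w=\sum_{j=1}^Jc_j1_{E_j}$, where $J$ is fixed and the $E_j$ are ellipses with semi-axes bounded away from zero. Let the contrasts $c_j$ be bounded, nonconstant, and independent of each other and of the ellipses. Let $E_1$ have a size factor that is uniform on an interval and independent of its shape and orientation.

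The Fourier transform of the indicator of the unit disc is $2\pi J_1(|\xi|)/|\xi|$, where
$$J_1(t)=\sqrt{2/(\pi t)}\,\cos(t-3\pi/4)+O(t^{-3/2}).$$
An affine change of variables gives Assumption 4. Moreover, $\Pi\ge\operatorname{Var}(c_1)\,\mathbb E|\widehat{1_{E_1}}|^2$, and averaging over the size factor bounds this below by $c\langle\xi\rangle^{-3}$. Hence Assumption 2 and the moment condition of Theorem 5 hold. The same asymptotics show that a single disc satisfies the hypotheses of Theorem 7.

For random ellipses, the results are summarized below.

| | Training images | Linear learning | Unconstrained learning |
|---|---|---|---|
| Power spectrum at fixed $\delta$ | $\lvert\xi\rvert^{-3}$ | $\lvert\xi\rvert^{-7}$ | $\lvert\xi\rvert^{-7}$ |
| Finite mean square $H^t$ norm | $t<1/2$ | $t<5/2$ | $t<5/2$ |
| Onset of smoothing | | $\asymp\delta^{-1/2}$ | $\le C\delta^{-1}\sqrt{\log(1/\delta)}$ |
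| Mean squared error | | $\asymp\delta^{1/2}$ | $\ge c\,\delta/\sqrt{\log(1/\delta)}$ |

The two bounds in the last column are attained by a randomly shifted disc. Since $H^t(\mathbb R^2)\subset C^1(\mathbb R^2)$ for $t>2$, the optimal reconstruction of random ellipses is almost surely continuously differentiable at every positive noise level, although all training images are piecewise constant.

## 7 Conclusions & Outlook

The range condition and the oversmoothing law of the learned filter in [1] are consequences of the squared loss, the noise and the uncertain position of the object. They remain valid when all restrictions on the architecture are removed. Nonlinear learning can postpone the onset of smoothing, and we have determined the largest possible gain. For CT images with edges, the resolved frequency can at most be squared, up to a logarithmic factor.

Our analysis concerns the continuous full-angle problem with Gaussian white noise. Poisson data, limited angles and discretization remain to be studied, as does the regularity of minimizers of other losses. It also remains open which features of a given training distribution determine where its onset frequency lies between $\Omega_{\rm lin}$ and $\Omega$.

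## References

[1] S. Kabri, A. Auras, D. Riccio, H. Bauermeister, M. Benning, M. Moeller, M. Burger. Convergent data-driven regularizations for CT reconstruction. arXiv:2212.07786, 2022.

[2] J. Chung, M. Chung, D. P. O'Leary. Designing optimal spectral filters for inverse problems. *SIAM J. Sci. Comput.* 33, 2011.

[3] G. S. Alberti, E. De Vito, M. Lassas, L. Ratti, M. Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. *NeurIPS*, 2021.

[4] M. Burger, S. Kabri. Learned regularization for inverse problems: insights from a spectral model. arXiv:2312.09845, 2023.

[5] M. Burger, S. Kabri, G. Kutyniok, Y. Lee, L. Weigand. Explainable learning based regularization of inverse problems. arXiv:2512.08758, 2025.

[6] H. Fathi, A. Skorikov, T. van Leeuwen. Data-driven filter design for flexible and noise-robust tomographic imaging. arXiv:2602.13048, 2026.

[7] J. Adler, O. Öktem. Deep Bayesian inversion. arXiv:1811.05910, 2018.

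[8] A. M. Stuart. Inverse problems: a Bayesian perspective. *Acta Numerica* 19, 2010.

[9] M.-H. Nguyen, Q.-B. Do, E. Pauwels, P. Weiss. An analytic theory of convolutional neural network inverse problems solvers. *ICML*, 2026. arXiv:2601.10334.

[10] Y. Blau, T. Michaeli. The perception-distortion tradeoff. *CVPR*, 2018.

[11] D. Iagaru, N. M. Gottschling, A. C. Hansen, J. Garnier. On hallucinations in inverse problems: fundamental limits and provable assessment methods. arXiv:2605.13146, 2026.

[12] E. J. Candès, D. L. Donoho. Recovering edges in ill-posed inverse problems: optimality of curvelet frames. *Ann. Statist.* 30, 2002.

[13] F. L. Wiegmann, N. L. Ford. Reconstruction-independent resolution limits in preclinical cone-beam micro-CT: a closed-form analysis. arXiv:2607.12998, 2026.

[14] I. A. Ibragimov, R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.

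[15] D. Robinson, P. Milanfar. Fundamental performance limits in image registration. *IEEE Trans. Image Process.* 13, 2004.

[16] A. S. Bandeira, P. Rigollet, J. Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546, 2017.

[17] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.

[18] A. Rényi. On measures of dependence. *Acta Math. Acad. Sci. Hungar.* 10, 1959.

[19] J. Chover, P. Ney, S. Wainger. Functions of probability measures. *J. Analyse Math.* 26, 1973.

[20] H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I.* Wiley, 1968.
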